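# Bootstrap tests for GARCH processes with infinite information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies inference in GARCH($p,q$) models when some coefficients are zero and no moment condition is placed on the observations. The score may then have infinite variance, and the quadratic approximation behind existing boundary asymptotics breaks down. We show that the recursive residual bootstrap, with small estimates set to zero and resamples of full size, is nevertheless valid at every identified, strictly stationary parameter value. The result covers quasi-likelihood ratio tests and Kolmogorov-Smirnov and Cramér-von Mises specification tests. It requires neither subsampling nor an estimate of a tail index. Two further results describe what the bootstrap reproduces. (i) The tail exponent of the score is determined by that of the volatility and by a count read off the lag structure, which gives a necessary and sufficient condition for finite information. (ii) In an overfitted ARCH($m$) model with score exponent $a<2$, the $j$-th redundant coefficient converges at the rate $\{n(\log n)^{j-1}\}^{1/a}$, and the quasi-likelihood ratio converges to a functional of Poisson processes.

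## 1 Introduction

The GARCH model of Bollerslev (1986) keeps the conditional variance positive by requiring non-negative coefficients. A model fitted with one lag too many therefore has its true parameter on the boundary. Zero coefficients also have a second effect. In the interior, each lagged squared observation in the score is divided by a conditional variance that contains it, so the score has finite variance however heavy the tails of the data are. On the boundary this cancellation can fail, and the information can be infinite. This paper develops inference that remains valid in that event.

The boundary theory of the quasi maximum likelihood estimator (QMLE) is due to Andrews (2001) and Francq and Zakoïan (2007, 2009). The latter authors assume either a sixth moment of the observations or positivity of all ARCH($\infty$) weights. They show by an example with discrete errors that the information matrix need not exist otherwise. Sixth moments are also used in the multivariate theory of Pedersen (2017). Jiang et al. (2020) avoid them in a related model by changing to a self-weighted estimator.

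The limits in this theory depend on which coefficients are zero. Cavaliere et al. (2022) therefore generate bootstrap samples after shrinking small estimates to zero, an idea related to Chatterjee and Lahiri (2011). Cavaliere, Perera and Rahbek (2021), the starting point of this paper, apply that device to specification tests based on a marked empirical process. They assume positive ARCH($\infty$) weights, together with high-level conditions on the bootstrap process.

These bootstrap results presuppose finite information, and there is reason to expect failure without it. The full-sample bootstrap is inconsistent for a mean with infinite variance (Athreya, 1987). Resamples of size $o(n)$ are likewise used for autoregressions with infinite variance (Davis and Wu, 1997) and for GARCH models whose errors have no fourth moment (Hall and Yao, 2003).

In this paper we show that infinite information caused by zero coefficients behaves differently. The shrinkage bootstrap with full-size resamples is valid for all orders and all patterns of zeros, under identification, strict stationarity and conditions on the errors alone (Theorem 3). We also determine exactly which coefficients have infinite information (Theorem 1). For tests of the order of an ARCH model, we derive the resulting rates and limit laws (Theorem 2).

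Several of our tools come from earlier work. The tail of the volatility is given by Kesten (1973), as applied to GARCH by Basrak et al. (2002b). Estimation criteria that converge to sums over Poisson points appear in Davis et al. (1992). Proving bootstrap validity by coupling goes back to Bickel and Freedman (1981); see Leucht et al. (2015) for GARCH(1,1). The new ingredients are a tail analysis of *ratios* of volatilities, and a coupling that stays accurate on events of probability $1/n$.

Section 2 sets out the testing problems. Section 3 gives the limit theory, and Section 4 the bootstrap. Two examples are discussed in Section 5, and Section 6 concludes. All proofs are in Appendix A.

## 2 Formulation of the Problem

Let $Y_1,\dots,Y_n$ be observations from $Y_t=h_t^{1/2}\varepsilon_t$, where $h_t=h_t(\phi_0)$ and
$$h_t(\phi)=\omega+\sum_{k=1}^p\alpha_kY_{t-k}^2+\sum_{k=1}^q\beta_kh_{t-k}(\phi).\tag{1}$$
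The parameter $\phi=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)'$ lies in a set $\Phi$. The QMLE $\hat\phi$ minimizes
$$L_n(\phi)=\sum_{t=1}^n\{\log h_t(\phi)+Y_t^2/h_t(\phi)\}$$
over $\Phi$, with (1) started from fixed values.

We consider two testing problems. The first is $\mathsf H_{\mathcal J}:\phi_{0i}=0$ for all $i\in\mathcal J$, where $\mathcal J$ indexes some of the ARCH and GARCH coefficients. Other coefficients may also be zero. With $\Phi_{\mathcal J}$ the restricted parameter space, the quasi-likelihood ratio is
$$LR_n=\min_{\Phi_{\mathcal J}}L_n-\min_\Phi L_n .$$

The second is the adequacy of (1), for which we set $\mathcal J=\emptyset$. Following Cavaliere, Perera and Rahbek (2021), define
$$\mathcal U_n(y,\phi)=n^{-1/2}\sum_{t=1}^n\Big\{\frac{Y_t^2}{h_t(\phi)}-1\Big\}\mathbb I(Y_{t-1}\le y),$$
$$KS_n=\sup_y|\mathcal U_n(y,\hat\phi)|,\qquad CvM_n=\int\mathcal U_n^2(y,\hat\phi)\,dG_n(y),$$
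where $G_n$ is the empirical distribution function of the $Y_{t-1}$.

## 3 Inference when the information may be infinite

### 3.1 The tail exponent of the score

Let $\mathcal A(z)=\sum_k\alpha_{0k}z^k$ and $\mathcal B(z)=1-\sum_k\beta_{0k}z^k$. We make the following assumptions.

**(A1)** $\Phi$ is a compact subset of $(0,\infty)\times[0,\infty)^{p+q}$ and contains every point of this orthant close enough to $\phi_0$. On $\Phi$, $\sum_k\beta_k<1$.

**(A2)** The top Lyapunov exponent at $\phi_0$ is negative, and $\{Y_t\}$ is the strictly stationary solution.

**(A3)** $\mathcal A(1)\ne0$. If $q>0$, then $\alpha_{0p}+\beta_{0q}\ne0$, and $\mathcal A$ and $\mathcal B$ have no common root.

**(A4)** The $\varepsilon_t$ are i.i.d. with mean zero, variance one and $E|\varepsilon_t|^{4+\delta}<\infty$ for some $\delta>0$. Their law $F$ has a continuous density $f$ that vanishes at infinity and satisfies $f(0)>0$.

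Only the density condition is additional to the usual assumptions. The exponent in (A2) is negative if and only if a strictly stationary solution exists (Bougerol and Picard, 1992).

The score is proportional to $(\varepsilon_t^2-1)\tau_t$, where $\tau_t=h_t^{-1}\partial h_t(\phi_0)/\partial\phi$. Define
$$S=\{k:\alpha_{0k}+\beta_{0k}>0\},\quad m=|S|,\quad d=\gcd S,\quad \kappa=\sup\{s:Eh_t^s<\infty\},$$
where coefficients beyond the fitted orders are zero. If $\phi_{0i}$ is a zero coefficient at lag $k$, let
$$N_i=\begin{cases}0,& d\nmid k,\\ m,& d\mid k\text{ and all }\beta_{0j}=0,\\ \infty,& d\mid k\text{ and some }\beta_{0j}>0.\end{cases}\tag{2}$$
Let $N_i=\infty$ if $\phi_{0i}>0$. Put
$$a_i=\kappa+N_i/2 .$$
We call coordinate $i$ *heavy* if $a_i\le2$, and *light* otherwise.

**Theorem 1.** *Suppose that (A1)–(A4) hold. Then $E\tau_{ti}^2<\infty$ if and only if $i$ is light, that is, if and only if*
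$$N_i\ge4\quad\text{or}\quad E|Y_t|^{4-N_i}<\infty .$$
*If $i$ is heavy, then $E\tau_{ti}^s<\infty$ for $0<s<a_i$, and $P(\tau_{ti}>x)\ge cx^{-a_i}$ for some $c>0$ and all $x\ge1$.*

The formula has a simple reading. A score of size $x$ requires a recent volatility of size $x$, which has probability about $x^{-\kappa}$. It also requires the current volatility to be moderate. For this, $N_i$ errors must be close to zero, and each costs a further factor $x^{-1/2}$.

### 3.2 Limiting distributions

Write $\phi=(\theta,u)$, where $u$ collects the $D\ge0$ heavy coordinates. Then $\phi_0=(\theta_0,0)$. Partition $\tau_t=(\tau_t^\theta,\tau_t^u)$ in the same way, and let
$$\Sigma=E\tau_t^\theta\tau_t^{\theta\prime},\qquad Z_n=n^{-1/2}\sum_t(\varepsilon_t^2-1)\tau_t^\theta,\qquad J(y)=E\tau_1^\theta\mathbb I(Y_0\le y).$$
Let $\Lambda$ be the cone of vectors $\lambda$ with $\lambda_i\ge0$ whenever $\theta_{0i}=0$. The next lemma is a step towards the main results.

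**Lemma 1.** *Suppose that (A1)–(A4) hold.*

*(a) For each heavy $i$ and each $\eta>0$, $\hat\phi_i=O_p(n^{-1/a_i+\eta})$ and $\hat\phi_i=o_p(n^{-1/2})$.*

*(b) The pair $(\mathcal U_n(\cdot,\phi_0),\Sigma^{-1}Z_n)$ has a Gaussian weak limit $(\mathbb B,Z)$. With $\lambda^\Lambda=\arg\min_{\lambda\in\Lambda}(\lambda-Z)'\Sigma(\lambda-Z)$,*
$$n^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}\lambda^\Lambda,\qquad \mathcal U_n(\cdot,\hat\phi)\Rightarrow\mathbb B-J'\lambda^\Lambda .$$

The lemma does not give the law of $\hat u$, or that of $LR_n$ when a heavy coefficient is tested. We derive these for the basic order selection problem. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process, independent of the errors. For $0<a<2$, define
$$\mathcal M(v)=\sum_{i\ge1}\Big\{\log\big(1+v\Gamma_i^{-1/a}\big)-\varepsilon_i^2\,\frac{v\Gamma_i^{-1/a}}{1+v\Gamma_i^{-1/a}}\Big\},\qquad v\ge0 .$$
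The series converges locally uniformly, because $E\varepsilon_i^2=1$ and $\sum_i\Gamma_i^{-2/a}<\infty$.

**Theorem 2.** *Suppose that (A1)–(A4) hold and that the true process is ARCH($m$) with $\alpha_{01},\dots,\alpha_{0m}>0$. Let the fitted model add either $u=(\alpha_{m+1},\dots,\alpha_{m+D})$ or $u=(\beta_1,\dots,\beta_D)$, and let $LR_n$ test $u=0$. Put $a=\kappa+m/2$. The following hold for some constants $C_j>0$.*

*(a) If $a<2$, let $b_{nj}=C_j\{n(\log n)^{j-1}\}^{1/a}$. Then*
$$(b_{nj}\hat u_j)_{j\le D}\xrightarrow{d}(\arg\min\mathcal M_j)_{j\le D},\qquad LR_n\xrightarrow{d}-\sum_{j=1}^D\min\mathcal M_j,$$
*where the $\mathcal M_j$ are independent copies of $\mathcal M$. The minimizer of $\mathcal M$ is almost surely unique, and is positive with positive probability. The limit of $LR_n$ has no atom in $(0,\infty)$.*

*(b) If $a=2$, let $b_{nj}=C_j\{n(\log n)^j\}^{1/2}$. With $\mathcal N_j$ independent standard normal variables,*
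$$(b_{nj}\hat u_j)_{j\le D}\xrightarrow{d}(\mathcal N_j^+)_{j\le D},\qquad LR_n\xrightarrow{d}\frac{E\varepsilon_t^4-1}{2}\sum_{j=1}^D(\mathcal N_j^+)^2 .$$

In case (a) the limit depends on $a$ and on the whole law of $\varepsilon_t^2$. It is in general not a chi-bar-square law. For example, $-\min\mathcal M\ge-\mathcal M(1)$, so with Student errors the limit has no exponential moment. Critical values cannot be tabulated, and we turn to the bootstrap.

## 4 Bootstrap inference without moment conditions

### 4.1 Bootstrap implementation

Choose thresholds with $c_n\to0$ and $n^{1/2}c_n\to\infty$.

**Bootstrap algorithm**

*Step 1:* Compute $\hat\phi$. Obtain $\phi^\dagger$ from it by setting to zero the coefficients in $\mathcal J$, and every ARCH or GARCH coefficient that does not exceed $c_n$.

*Step 2:* Rescale the residuals $Y_t/h_t(\hat\phi)^{1/2}$ to have mean square one. Draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ independently from their empirical distribution $\check F_n$.

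*Step 3:* Generate $Y_1^*,\dots,Y_n^*$ recursively from (1), with parameter $\phi^\dagger$, errors $\varepsilon_t^*$ and fixed initial values.

*Step 4:* Compute $\hat\phi^*$, $LR_n^*$, $\mathcal U_n^*$, $KS_n^*$ and $CvM_n^*$ from this sample.

For $\mathcal J=\emptyset$ this is Algorithm 2 of Cavaliere, Perera and Rahbek (2021), except that we do not centre the residuals. Our proof needs their sizes near zero to be preserved, and does not use a zero mean.

Let $P^*$ denote probability given the data. For $LR_n$ we break ties at random. With independent uniform variables $U,U^*$ on $(0,1)$, where $U$ is treated as part of the data, put
$$p_n^*=P^*\big(LR_n^*+U^*/\log n\ \ge\ LR_n+U/\log n\big).$$

### 4.2 Asymptotic validity

**Theorem 3.** *Suppose that (A1)–(A4) and $\mathsf H_{\mathcal J}$ hold.*

*(a) In probability,*
$$\sup_x\big|P^*(LR_n^*+U^*/\log n\le x)-P(LR_n+U/\log n\le x)\big|\to0 .$$
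*Hence $p_n^*$ is asymptotically uniform on $(0,1)$.*

*(b) If $LR_n$ converges in law, then $LR_n^*$ has the same conditional limit, in probability. In the setting of Theorem 2, $(b_{nj}\hat u_j^*)_{j\le D}$ likewise has the same limit as $(b_{nj}\hat u_j)_{j\le D}$.*

*(c) The conditional weak limits of $n^{1/2}(\hat\theta^*-\theta^\dagger)$, $\mathcal U_n^*(\cdot,\hat\phi^*)$, $KS_n^*$ and $CvM_n^*$ are, in probability, those of their sample counterparts.*

Part (a) holds for every pattern of zeros. The user need not know which coordinates are heavy, or whether any is.

The randomization can be avoided in two ways. First, $P^*(LR_n^*\ge LR_n-1/\log n)$ is at least $p_n^*$, so it always gives an asymptotically valid test. Second, suppose that $LR_n$ has a limit with no atom in $(0,\infty)$, as in Theorem 2. By (b), the ordinary bootstrap test is then asymptotically exact at every level below the probability that the limit is positive.

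The contrast with Athreya (1987) comes from the source of the extremes. Here they are produced by long runs of moderately large errors and by a few errors near zero. The residuals represent both kinds well, and the largest residuals play no role.

The next theorem gives consistency.

**Theorem 4.** *Suppose that (A1)–(A4) hold and that $\mathsf H_{\mathcal J}$ is false. Suppose also that (A1)–(A3) hold at the point obtained from $\phi_0$ by setting the coordinates in $\mathcal J$ to zero. Then $p_n^*\to0$ in probability.*

## 5 Illustrations

**Example 1.** Consider testing ARCH(1), with coefficient $\alpha$, against GARCH(1,1) or ARCH(2). Here $N_i=1$, so the information is finite exactly when $\alpha^{3/2}E|\varepsilon_t|^3<1$. For Gaussian errors there are three relevant values of $\alpha$:

- the sixth moment condition requires $\alpha<0.405$;
- the information becomes infinite at $\alpha=\pi^{1/3}/2\approx0.732$;
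- the bootstrap is valid up to the stationarity bound $\alpha\approx3.56$.

For standardized $t_5$ errors the threshold for infinite information is about $0.590$. At $\alpha=1$ we have $\kappa=1$, and the redundant coefficient converges at the rate $n^{2/3}$.

The first simulation design of Cavaliere, Perera and Rahbek (2021) has $\alpha=0.7$ and Gaussian errors. It has neither positive ARCH($\infty$) weights nor a fourth moment. Theorem 3 covers it.

**Example 2.** Let $h_t=\omega+\alpha Y_{t-5}^2+\beta h_{t-5}$ with $\alpha,\beta>0$, and fit a GARCH(5,5) model. Then $d=5$, and the eight zero coefficients have exponent $\kappa$. They are heavy as soon as $EY_t^4=\infty$, which for Gaussian errors means $3\alpha^2+2\alpha\beta+\beta^2\ge1$. If instead the true model also has a positive coefficient at lag one, however small, then $d=1$ and every coordinate is light. The same bootstrap is valid in both cases.

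## 6 Conclusion

Zero coefficients give a GARCH model infinite information in exactly the cases described by Theorem 1. The rates of convergence then change, and the quasi-likelihood ratio can have a limit driven by a Poisson process. The recursive shrinkage bootstrap remains valid throughout.

The results are asymptotic, concern a fixed identified parameter, and have not been examined by simulation. The limit law of the heavy coordinates is explicit only in the setting of Theorem 2; for other lag patterns we obtain rate bounds and bootstrap validity. Models with covariates or volatility spillovers have scores of a similar form, and it would be of interest to extend the coupling to them.

## A APPENDIX: Assumptions and Proofs

### A.1 Some notation and assumptions

Write $X_t=Y_t^2$, $\xi_t=\varepsilon_t^2$ and $\bar k=\max S$, and take $\delta\le2$. The norm $|\cdot|$ is the maximum norm. Positive constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one. Define
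$$\psi(r)=\frac r{1+r},\qquad H(r)=\log(1+r)-\psi(r),\qquad\rho(r,\xi)=H(r)-(\xi-1)\psi(r).$$
We have $H(r)\ge c\min(r^2,1)$ for $r>-1$, and $H(r)\ge\psi(r)^2/2$ for $r\ge0$. With $r_t=h_t(\phi)/h_t-1$,
$$Q_n(\phi):=L_n(\phi)-L_n(\phi_0)=\sum_t\rho(r_t,\xi_t).$$
Until Section A.3, all recursions are replaced by their stationary versions.

**Paths.** Put $c_k(\xi)=\alpha_{0k}\xi+\beta_{0k}$, so that $h_t=\omega_0+\sum_{k\in S}c_k(\xi_{t-k})h_{t-k}$. By iteration, $h_t/\omega_0$ is a sum over paths that end at $t$ and have steps in $S$. A step $v\to v+k$ has weight $c_k(\xi_v)$, and weights multiply along a path. In particular, $h_t$ and $X_t$ are affine in each $\xi_v$, with non-negative coefficients. The $d$ residue classes of time modulo $d$ carry independent GARCH processes.

**The tail of $h_t$.** Restrict to one residue class, so that $d=1$. The vector with entries
$$W_{tj}=\sum_{k\ge j}c_k(\xi_{t+j-k})h_{t+j-k},\qquad 1\le j\le\bar k,$$
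satisfies $h_{t+1}=\omega_0+W_{t1}$ and $W_t=A_tW_{t-1}+B_t$. Here $A_t$ has first column $(c_j(\xi_t))_j$, ones on the superdiagonal and zeros elsewhere, and $B_t$ is $\omega_0$ times that column. Products of the $A_t$ have sums of path weights as entries, like products of the usual companion matrices, and their Lyapunov exponent is negative by (A2). Let $\Upsilon(s)=\lim_j(E\|A_j\cdots A_1\|^s)^{1/j}$.

We use the following form of the theorem of Kesten (1973); see Buraczewski et al. (2016, Section 4.4).

> Let $(A_t,B_t)$ be i.i.d. and non-negative, with $B_t\neq0$, no zero row in $A_t$, and a negative top Lyapunov exponent. Suppose that the log spectral radii of the strictly positive products of matrices in the support of $A_t$ generate a dense subgroup of $\mathbb R$. Suppose that $\Upsilon(s_0)=1$ for some $s_0>0$, and that $A_t$ and $B_t$ have a moment of order above $s_0$. Then $x^{s_0}P(v'W_t>x)$ has a finite limit for every $v$, which is positive for non-zero $v\ge0$.

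If $s_0$ is not an even integer, it follows that $W_t$ is regularly varying (Basrak et al., 2002a).

Our $A_t$ is primitive, and its spectral radius is continuous and strictly increasing in $\xi_t$. So the subgroup condition holds. The function $\Upsilon$ is log-convex, finite up to $2+\delta/2$, and below one for small $s>0$. If $\Upsilon(2)<1$, then $\kappa>2$. Otherwise the theorem applies with $s_0=\kappa\le2$, and
$$P(h_t>x)\sim Cx^{-\kappa}.\tag{A.1}$$

Fix $\bar a\in(2,2+\delta/2)$ below all light exponents, with $\Upsilon(\bar a)<1$ if $\kappa>2$. From now on we reset $a_i=\bar a$ for light $i$.

**Admissible sequences.** Let $b_0=\min(\kappa,1)/8$. Consider a non-random sequence $(\phi_n,F_n)$, where $\varepsilon^*\sim F_n$ and $\xi^*=\varepsilon^{*2}$ has mean one. We call it *admissible* if the following hold for large $n$.

**(B1)** $\phi_n$ has the same zero coordinates as $\phi_0$, and $|\phi_n-\phi_0|\le n^{-c}$.

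**(B2)** $E(\xi^*)^{2+\delta/2}\le C$, and $E(\xi^*)^{-s}\le C_s$ for each $s\in(0,1/2)$.

**(B3)** There are $\eta_0>0$ and couplings of $\varepsilon^*$ with $\varepsilon\sim F$ such that the event $\mathcal D=\{|\varepsilon^*/\varepsilon-1|>n^{-c}\}$ satisfies
$$P(\mathcal D)\le n^{-c},\qquad P(\mathcal D,\ \min(\xi,\xi^*)<\eta_0)\le n^{-1+b_0}.$$

**(B4)** $\sup_yP(|\varepsilon^*-y|\le n^{-K})\le n^{-2/3}$ for some $K$.

These are not additional assumptions: Lemma A.8 verifies them for the bootstrap.

Let $(\varepsilon_t,\varepsilon_t^*)$ be i.i.d. copies of the coupling. In Section A.2, a star refers to the process driven by $\phi_n$ and $\varepsilon_t^*$. If $s<\min(\kappa,\bar a)$, then $E\|A_j\cdots A_1\|^s<1$ for some $j$. By (B1)–(B3), this persists for the starred matrices when $n$ is large. The starred process is therefore stationary, with $E(h_t^*)^s\le C$, and its series expansion converges geometrically, uniformly in $n$.

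The constant sequence $(\phi_0,F)$ is admissible. **Unless stated otherwise, statements about one sample are proved along any admissible sequence.** In such statements we drop the stars and write $\phi_0$ for $\phi_n$. The quantities $\kappa$, $a_i$, $\Sigma$ and $J$ always refer to the original process.

**Standard facts.** We have $h_t(\phi)=\pi_0(\phi)+\sum_{l\ge1}\pi_l(\phi)X_{t-l}$. For $l\geq1$, $\pi_l$ is a polynomial of degree at most $l$ with non-negative coefficients. The $\pi_l$ and their derivatives decay geometrically, uniformly on $\Phi$ (Berkes et al., 2003). This has three consequences.

**(F1)** The suprema over $\Phi$ of $h_t(\phi)$ and of each of its derivatives have a bounded fractional moment. Their maxima over $t\le n$ are at most $n^C$ w.h.p.

**(F2)** Given $K$, restart the recursions from zero at time $t-\ell_n$, where $\ell_n=\lceil C_K\log n\rceil$. Outside an event of probability $n^{-K}$, this changes $Y_t$, $h_t(\phi)$ and any fixed derivative by at most $n^{-K}$. At $\phi_0$, the restarted $h_t$ and its derivatives are polynomials of degree $O(\ell_n)$, with non-negative coefficients, in $\xi_{t-1},\dots,\xi_{t-\ell_n}$ and the positive coordinates of $\phi_0$. Restarted variables more than $\ell_n$ apart are independent.

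**(F3)** Let $g_t=\sup h_t/h_t(\phi)\geq1$, the supremum being over a ball around $\phi_0$. For any $P$, $g_t$ is bounded in $L^P$ if the ball is small enough.

To see (F3), let $p_l=\pi_l(\phi_0)X_{t-l}/h_t$ and $p_0=\pi_0(\phi_0)/h_t$. These sum to one, and $p_l\le\min(1,Ce^{-cl}X_{t-l})$ has a geometrically decaying $L^P$ norm. On a small ball, $\pi_l(\phi)\ge(1-\eta)^{l+1}\pi_l(\phi_0)$. Jensen's inequality then gives $g_t\le\sum_lp_l(1-\eta)^{-l-1}$.

By (F2) and (B1)–(B3), the starred variables converge in probability to the original ones. Averages of uniformly integrable continuous functions of them therefore have the same limit in both samples, given by the ergodic theorem.

### A.2 Some preliminary results

For a multi-index $\nu\neq0$, put
$$T_t^\nu=\frac{\partial^\nu h_t(\phi_0)}{\nu!\,h_t}\ge0,\qquad a(\nu)=\min\{a_i:\nu_i>0\}.$$

**Lemma A.1.** *(a) $E(T_t^\nu)^s\le C$ for $0<s<a(\nu)$. (b) In the original process, $P(\tau_{ti}>x)\ge cx^{-a_i}$ for heavy $i$ and $x\ge1$.*

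*Proof. Step 1: fixed lags.* Define $N(l)$ by (2) with $k=l$. We claim that
$$E\{(X_{t-l}+h_{t-l})/h_t\}^s\le C\quad\text{for }s<\min\{\kappa+N(l)/2,\ \bar a\}.\tag{A.2}$$
If $N(l)=0$, this follows from $h_t\ge\omega_0$. Otherwise we may take $d=1$. By stationarity we may take $t$ large and fixed.

Call $X_v$, for $-\bar k<v\le0$, a *source*. If some $\beta_{0j}>0$, call the corresponding $h_v$ sources too. Let $N=m$ in the pure ARCH case, and let $N$ be arbitrarily large otherwise. We show that for each source $\zeta$, at time $v$, there are disjoint sets $I_1,\dots,I_N\subset(v,t)$ with
$$h_t\ge c(1+\zeta\Theta),\qquad\Theta=\max_{i\le N}\prod_{j\in I_i}\xi_j .\tag{A.3}$$

In the pure ARCH case we need $m$ internally disjoint paths from $v$ to $t$. By Menger's theorem, it suffices to find one path avoiding any given set of fewer than $m$ points of $(v,t)$. Each point has $m$ successors and $m$ predecessors. So we can walk forward from $v$, and backward from $t$, without meeting the set. As $t$ is large, $(v,t)$ contains a long interval free of the set. The forward walk visits one of its first $\bar k$ points, and the backward walk one of its last $\bar k$ points. These can be joined, because every large integer is a sum of elements of $S$.

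If $\beta_{0k}>0$, a step of length $k$ has weight at least $\beta_{0k}$ whatever the error. Every large distance is covered by such steps and a block of boundedly many other steps. Placing that block in $N$ disjoint time slots gives (A.3). For a source $X_v$, the paths begin with an ARCH step.

Now let $\Pi=\prod_{j=1}^{t-1}(1+\xi_j)$. Then $X_{t-l}+h_{t-l}\le C\Pi(1+\max\zeta)$. By (A.3), the ratio in (A.2) is at most
$$C\sum_\zeta\Pi\,\{1+\min(\zeta,1/\Theta)\}.$$
For each source, $(\Pi,\Theta)$ is independent of $\zeta$. By (B2) and disjointness, for $\sigma<1/2$,
$$E\,\Pi^s\mathbb I(\Theta<1/x)\le E\,\Pi^s\prod_{i\le N}\Big(x\prod_{j\in I_i}\xi_j\Big)^{-\sigma}\le Cx^{-N\sigma}.$$
Also $P(\zeta>x)\le Cx^{-s'}$ for $s'<\min(\kappa,\bar a)$. Integrating the product of these bounds against $x^{s-1}dx$ proves (A.2).

*Step 2: derivatives.* Let $l$ be the sum of the lags in $\nu$, with multiplicity. Differentiating (1) shows that $\partial^\nu h_t(\phi_0)$ is a constant, or a multiple of $\mathcal B^{-j}z_{t-l}$. Here $z$ is $X$ or $h$, and $\mathcal B$ acts as a lag polynomial.

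Let $w_i$ be the coefficients of $1/\mathcal B$. They satisfy $w_iw_{i'}\le w_{i+i'}$ and $w_ih_{t-i}\le h_t$. Hence
$$T_t^\nu\le C+C\sum_{i\ge0}(1+i)^j\,\frac{w_ih_{t-i}}{h_t}\,\frac{z_{t-i-l}}{h_{t-i}} .$$
The middle factor is at most $\min(1,Ce^{-ci}h_{t-i})$, so each of its $L^P$ norms decays geometrically. By Hölder's inequality, $T_t^\nu$ has the moments in (A.2).

It remains to compare the exponents. If $d\nmid l$, then $\nu$ contains a zero coefficient with $N_i=0$. If $d\mid l$ and some $\beta_{0j}>0$, then $N(l)=\infty$. In the remaining case, either $\nu$ contains a zero coefficient, which has $N_i\le m=N(l)$, or $T_t^\nu$ is bounded. This proves (a).

*Step 3: the lower bound.* If $N_i=0$, then $\tau_{ti}\ge cX_{t-l}/h_t$ for some $l$ with $d\nmid l$. The numerator and denominator are independent, and (A.1) applies.

If $N_i=m$, take $d=1$. Then $\tau_{ti}\ge cX_{t-l}/h_t$ with $l\notin S$: take $l=k$ for $\alpha_k$, and $l=k+\bar k$ for $\beta_k$. No point before $t$ has all its $m$ predecessors in $t-S$. So we can walk backward from $t-l$ avoiding $t-S$, and for large $t$ some path from $0$ to $t-l$ avoids $t-S$. Consider the event on which

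- $h_0>x$ and $\max_{-\bar k\le v<0}X_v\le C_0x$;
- $\xi_j\le1/x$ for $j\in t-S$;
- $\xi_j\in[\eta,2\eta]$ for all other $j\in[0,t)$.

For large $C_0$ and small $\eta$, its probability is at least $cx^{-\kappa-m/2}$, by (A.1) and (A4). On this event $X_{t-l}\ge cx$ and $h_t\le C$. ∎

The next lemma shows that the coupling is accurate even on the rare events where the score is large.

**Lemma A.2.** *Let $a=\min\{a(\nu),2\}$. Uniformly in $1\le x\le n^{1/a}$,*
$$E\min\{1,|T_t^{*\nu}-T_t^\nu|/x\}^2\le Cn^{-c}x^{-a}.$$

*Proof.* Let $\mathcal D_j$ be the event in (B3) at time $j$. Suppose that none of $\mathcal D_{t-1},\dots,\mathcal D_{t-\ell_n}$ occurs. The polynomials in (F2) then agree in the two samples up to a factor $1+O(\ell_nn^{-c})$. Outside an event of probability $n^{-2}$, it follows that $|T_t^{*\nu}-T_t^\nu|\le n^{-c}T_t^\nu+n^{-2}$. By Lemma A.1, this case contributes at most $C(n^{-c}/x)^s+Cn^{-2}$ for $s<a$. Taking $s$ close to $a$ gives the required bound.

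It remains to bound $E\min(1,T/x)^2\mathbb I(\mathcal D_j)$ for each of the $\ell_n$ values of $j$, where $T$ is $T_t^\nu$ or $T_t^{*\nu}$. Write $T=T(z)$, where $z$ is the squared error at time $j$ in the same sample. The function $T(\cdot)$ is independent of $(\varepsilon_j,\varepsilon_j^*)$. It is a ratio of affine functions with non-negative coefficients, so
$$T(z)\le\max(z/z',z'/z)\,T(z').$$
Average over $z'$ in a fixed compact subinterval of $(0,\infty)$ with probability bounded away from zero. This gives $E\,T(z)^s\le C(z+1/z)^s$ for fixed $z$ and $s<a$. By Hölder's inequality, (B2) and (B3), the part with $z\ge\eta_0$ contributes at most $Cn^{-c}x^{-s}$, with $c$ independent of $s$. Again take $s$ close to $a$.

For $z<\eta_0$, bound the denominator of $T(z)$ below by a constant. The numerator is increasing in $z$ and has a bounded moment of order $4b_0$. By (B3), this part contributes at most
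$$Cn^{-1+b_0}x^{-4b_0}\le Cn^{b_0-4b_0/a}x^{-a}\le Cn^{-b_0}x^{-a}.\qquad∎$$

For $u\ge0$, put $y_t=u'\tau_t^u$ and
$$V(u)=\sum_t\psi(y_t)^2,\qquad M(u)=\sum_t(\xi_t-1)\psi(y_t),\qquad\mathcal P_n(u)=\sum_t\rho(y_t,\xi_t).$$
Note that $\mathcal P_n\ge V/2-M$.

**Lemma A.3.** *(a) Fix small $\gamma,\eta>0$. W.h.p., for all $u\in[0,n^{-\gamma}]^D$,*
$$V(u)\ge cn|u|^2\log n,\qquad\text{and}\qquad V(u)\ge cnu_i^{a_i}\ \text{ whenever }u_i\ge n^{-1/a_i+\eta}.$$
*(b) $\sup_{u\in[0,1]^D}\{M(u)-V(u)/4\}=o_p(\log n)$.*

*Proof.* (a) Fix a heavy $i$ and $x\in[n^\gamma,n^{1/a_i-\eta}]$. In the original sample, let $\mu$ be the mean of $\sum_t\min(1,\tau_{ti}/x)^2$. By Lemma A.1(b), $\mu\ge cnx^{-a_i}$ and $\mu\ge cnx^{-2}\log x$. By (F2), the variance is at most $C\ell_n\mu$. So the sum exceeds $\mu/2$ with probability $1-O(n^{-c})$. By Lemma A.2 and Markov's inequality, the starred sum exceeds $\mu/8$ with probability $1-O(n^{-c})$.

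A union bound over a geometric grid of $x$ gives the second inequality. The first follows from the case $x=n^\gamma$, since $\psi(vy)\ge v\psi(y)$ for $v\in[0,1]$.

(b) We use a peeling bound. Let $\psi_t\in[0,1]$ be predictable, with sum of squares $V^\circ$. Let $R$ be the supremum of a family of martingales at time $n$. Suppose that, for each $v\ge1$, stopping just before the sum of squares exceeds $v$ gives $E|R|^P\le Cv^{P/2}$. Split according to $V^\circ\le x$ or $2^jx<V^\circ\le2^{j+1}x$, and apply Markov's inequality. This yields
$$P(R>\eta V^\circ+x)\le C_\eta x^{-P/2},\qquad x\ge1.\tag{A.4}$$

By (F1), raising the coordinates of $u$ to at least $n^{-C}$ changes $M$ and $V$ by $o_p(1)$, if $C$ is large. So it suffices to consider $O(\log^Dn)$ dyadic boxes $\bar u/2\le u\le\bar u$. On such a box $V(u)\ge V(\bar u)/4$. Put $\psi_t=\psi(\bar u'\tau_t^u)$ and $\xi_t'=\min(\xi_t,C_0/\psi_t)$. As $\psi$ is subadditive,
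$$M(u)\le\sum_t(\xi_t'-E_{t-1}\xi_t')\psi(y_t)+\sum_{i=1}^D\sum_t\big\{\xi_t\psi(\bar u_i\tau^u_{ti})-C_0/D\big\}^+ .$$

The first sum and its derivatives in $\log u$ are martingales. Their increments are bounded by $C_0$, with conditional variances at most $C\psi_t^2$. The inequalities of Rosenthal and Sobolev give (A.4) for the supremum over the box, with $P$ arbitrarily large.

The second sum has compensator at most $CV(\bar u)/C_0$, which is below $V(\bar u)/64$ for large $C_0$. For each $i$, its martingale part satisfies (A.4) with weights $\psi(\bar u_i\tau^u_{ti})$ and $P=2+\delta/2$. Only $O(\log n)$ pairs $(i,\bar u_i)$ occur.

Take $\eta$ small in (A.4), and $x=\eta'\log n$ with $\eta'>0$ arbitrary. Both union bounds tend to zero. Hence w.h.p. $M(u)\le V(\bar u)/16+C\eta'\log n$ on every box. ∎

Write $\Delta=\phi-\phi_0$ and $\lambda=n^{1/2}(\theta-\theta_0)$.

**Lemma A.4.** *There are $\gamma>0$ and $\eta_n\to0$ such that the following hold with*
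$$\mathcal V_n=\{u\in[0,n^{-\gamma}]^D:V(u)\le\eta_n\log n\}.$$

*(a) W.h.p., $Q_n\ge cn$ outside any fixed ball around $\phi_0$, and $Q_n\ge n^{1/2}$ for $|\Delta|>n^{-\gamma}$.*

*(b) $\min Q_n=o_p(\log n)$. W.h.p., $Q_n(\phi)\le1$ implies $|\lambda|^2\le\log n$ and $u\in\mathcal V_n$. Also w.h.p., $\mathcal V_n$ contains every $u\in[0,n^{-\gamma}]^D$ with $\mathcal P_n(u)\le1$.*

*(c) Uniformly over $u\in\mathcal V_n$ and $|\theta-\theta_0|\le n^{-\gamma}$,*
$$Q_n(\phi)=-\lambda'Z_n+\tfrac12\lambda'\Sigma\lambda+\mathcal P_n(u)+o_p(1+|\lambda|^2).$$

*Proof. Step 1: part (a).* We use two facts from the proofs of Theorems 2.1 and 2.2 of Francq and Zakoïan (2004), neither of which requires an interior point. First, in the original process, the complement in $\Phi$ of a ball around $\phi_0$ is covered by finitely many sets on each of which $E\inf\rho(r_t,\xi_t)>0$. Second, the coordinates of $\tau_t$ are linearly independent.

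The expectations remain positive when the infima are capped at a large constant. The capped variables are uniformly integrable, by (B2) and $\rho(r,\xi)\ge1+\log\xi-\xi$. This proves the first claim in both samples.

Inside a small ball, $r_t=\Delta'\tau_t+O(|\Delta|^2)$, with a random constant controlled by (F1). Choose a continuous cutoff $\chi_t\in[0,1]$ that vanishes when this constant or $|\tau_t|$ is large, and such that $E\chi_t\tau_t\tau_t'$ is positive definite. For a small enough ball, w.h.p.
$$\sum_tH(r_t)\ge c\sum_t\chi_tr_t^2\ge cn|\Delta|^2 .$$
Next, $|\psi(r_t)|\le g_t$, and the Lipschitz constant of $\psi(r_t)$ in $\phi$ has a bounded fractional moment. So $\psi(r_t)$ is Hölder of some order $s>0$, with a constant bounded in $L^2$. A net of mesh $n^{-c}$ gives
$$\sup\Big|\sum_t(\xi_t-1)\psi(r_t)\Big|=O_p\big(n^{1/2+c(p+q+1)/2}+n^{1-cs}\big).$$
For small $c$ and $\gamma$ this is $O_p(n^{1-3\gamma})$, and (a) follows.

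*Step 2: separating the coordinates.* Let $|\Delta|\le n^{-\gamma}$. By (F1) there is a fixed $J_0$ such that, w.h.p. and uniformly,
$$r_t=\sum_{1\le|\nu|\le J_0}\Delta^\nu T_t^\nu+O(n^{-3}),\tag{A.5}$$
where $|\nu|$ is the total degree. The remainder contributes $o_p(1)$ below and is omitted.

Write $r_t=x_t+y_t+w_t$, where $x_t=h_t(\theta,0)/h_t-1$. Assign each monomial in $w_t$ to a coordinate in it with the smallest exponent. By Lemma A.1,
$$|x_t|\le|\theta-\theta_0|\,e_t,\qquad|w_t|\le|\Delta|\sum_iu_i\bar\tau_{ti},$$
where $e_t$ and $\bar\tau_{ti}$ have bounded moments of all orders below $\bar a$ and $a_i$ respectively.

Each of $1+x_t$, $1+x_t+y_t$ and $1+r_t$ is at least $1/g_t$, and $1+x_t+y_t\ge(1+y_t)/g_t$. Comparing the logarithms and reciprocals in $\rho$ therefore gives
$$|\rho(r_t,\xi_t)-\rho(x_t,\xi_t)-\rho(y_t,\xi_t)|\le C(1+\xi_t)g_t^2\{|x_t|\psi(y_t)+\log(1+|w_t|)\}.\tag{A.6}$$

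For the first term, use $\psi(y_t)\le\sum_i(u_i\tau^u_{ti})^{s_i}$. Take $s_i=1$ if $a_i=2$, and $s_i$ slightly above $a_i/2$ otherwise. Since $\bar a>2$, Hölder's inequality bounds the sum over $t$ by $O_p(|\lambda|\sum_in^{1/2}u_i^{s_i})$. If $a_i<2$, then
$$n^{1/2}u_i^{s_i}\le Cn^{-c}\{1+V(u)^{1/2}\}.$$
This is immediate when $u_i\le n^{-1/a_i+\eta}$ with $\eta$ small. Otherwise it follows from Lemma A.3(a) and $u_i\le n^{-\gamma}$.

For the second term, use $\log(1+|w_t|)\le C\sum_i(|\Delta|u_i\bar\tau_{ti})^{s_i'}$. If $a_i>1$, take $s_i'=1$, which gives $O_p(n|\Delta|u_i)$. If $a_i\le1$, take $s_i'$ slightly below $a_i$, which gives $O_p(n^{1-\gamma s_i'}u_i^{s_i'})$. The same two cases show that this is $O_p(n^{-c}\{1+V(u)\})$.

*Step 3: the light part.* For small $\eta>0$,
$$|\rho(x_t,\xi_t)+(\xi_t-1)x_t-(\xi_t-\tfrac12)x_t^2|\le C(1+\xi_t)g_t|x_t|^{2+\eta}.$$
Also $\sum_t(\xi_t-1)T_t^\nu=O_p(n^{1/2})$ when $\nu$ involves only light coordinates. Hence
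$$\sum_t\rho(x_t,\xi_t)=-\lambda'Z_n+\tfrac12\lambda'\Sigma\lambda+o_p(1+|\lambda|^2).$$
Together with Step 2, this gives the expansion in (c) on $|\Delta|\le n^{-\gamma}$, with the additional error
$$O_p\big(n^{-c}V(u)+n^{1/2}|u||\lambda|+n|u|^2\big).$$
By Lemma A.3(a), $n|u|^2\le CV(u)/\log n$. This proves (c). With Lemma A.3(b), it also gives
$$\mathcal P_n(u)\ge V(u)/4-o_p(\log n),\qquad Q_n(\phi)\ge c|\lambda|^2+V(u)/8-o_p(\log n).$$
Part (b) follows if $\eta_n\to0$ slowly enough. ∎

Let $R_n(\eta)$ be the box of feasible $\Delta$ with $|\Delta_i|\le n^{-1/\min(a_i,2)+\eta}$ for all $i$. By (A1) and (B1), it is the same in both samples. By Lemmas A.3 and A.4, for every $\eta>0$ it contains w.h.p. all $\Delta$ with $Q_n\le1$.

**Lemma A.5.** *For small $\eta$,*
$$\sup_{\Delta\in R_n(\eta)}|Q_n^*(\phi_n+\Delta)-Q_n(\phi_0+\Delta)|=O_p(n^{-c}).$$

*Proof.* Replace $r_t$ and $r_t^*$ by the polynomials in (A.5). With $x_\nu=n^{1/\min\{a(\nu),2\}}$, put
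$$\bar e_t=\sum_\nu(T_t^\nu+T_t^{*\nu})/x_\nu,\qquad\bar d_t=\sum_\nu|T_t^{*\nu}-T_t^\nu|/x_\nu .$$
W.h.p.,
$$\sum_t\bar e_t^2\le n^\eta,\qquad\sum_t\bar d_t^2\le n^{-c},\qquad\min_t\inf_{R_n(\eta)}\min(r_t,r_t^*)\ge-\tfrac12,\tag{A.7}$$
where $c$ does not depend on $\eta$. The first bound follows from Lemma A.1 and $(\sum z_t^2)^{s/2}\le\sum z_t^s$ for $s\le2$. The second follows from Lemma A.2. The third holds because $h_t(\phi)$ increases with $u$ and $e_t$ has a moment of order above two. All these quantities are predictable, so we may stop the sums just before (A.7) fails.

Rescale $R_n(\eta)$ to the unit cube. There, $r_t$, $r_t^*$ and their derivatives are at most $Cn^\eta\bar e_t$. The difference $r_t^*-r_t$ and its derivatives are at most $Cn^\eta\bar d_t$. Since $|H'(r)|\le C|r|$ for $r\ge-1/2$,
$$\sum_t|H(r_t^*)-H(r_t)|\le Cn^{2\eta}\sum_t\bar e_t\bar d_t\le Cn^{3\eta-c/2}.$$
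The remaining part of $Q_n-Q_n^*$ is the martingale
$$\sum_t(\xi_t^*-\xi_t)\psi(r_t^*)+\sum_t(\xi_t-1)\{\psi(r_t^*)-\psi(r_t)\}.$$
The derivatives of $\psi$ are bounded on $[-1/2,\infty)$, and $E(\xi_t^*-\xi_t)^2\le Cn^{-c}$ by (B2) and (B3). So this martingale and its derivatives up to order $p+q+1$ have second moments at most $Cn^{C\eta-c}$. Sobolev's inequality gives the same bound for the supremum. Now take $\eta$ small. ∎

**Lemma A.6.** *In the original sample, $\mathcal U_n(\cdot,\phi_0)$ is asymptotically tight with continuous limits. Moreover, $\sup_y|\mathcal U_n^*(y,\phi_n)-\mathcal U_n(y,\phi_0)|=o_p(1)$.*

*Proof.* Consider a VC-type class with second moments at most $\sigma^2$ and an envelope bounded in $L^P$, $P>2$. For $N$ i.i.d. observations, the supremum of its centred sums has mean at most
$$C\big\{\sigma\sqrt{N\log(C/\sigma)}+N^{1/P}\log(C/\sigma)\big\}$$
(Chernozhukov et al., 2014, Corollary 5.1). Let $\bar Y_t$ be the restarted variable in (F2), and split the sample into $O(\log n)$ interlaced i.i.d. subsequences. Then every such class of functions of $(\xi_t,\xi_t^*,\bar Y_{t-1},\bar Y_{t-1}^*)$ with $\sigma=n^{-c}$ has centred sums that are uniformly $o_p(n^{1/2})$. We apply this three times.

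First, take $(1+\xi_t^*)\mathbb I(|\bar Y_{t-1}^*-y|\le n^{-K})$ with $K$ large. Its mean is $O(n^{-2/3})$ by (B4). So $Y_{t-1}$ may be replaced by $\bar Y_{t-1}$ in the indicators, in both samples.

Second, take the difference between the starred and original summands. It has mean zero. Its variance is $O(n^{-c})$, because $\bar Y_t$ has a bounded density and $P(|\bar Y_t^*-\bar Y_t|>n^{-c})\le Cn^{-c}$. This proves the second claim.

Third, take the increments of the original summand over intervals of probability at most $n^{-1/4}$. These are uniformly negligible. For an interval of probability $\mu\ge n^{-1/4}$, the number of observations in it has second moment at most $C(n\mu)^2$, by (F2). Rosenthal's inequality bounds the $P$-th moment of the increment of $\mathcal U_n$ by $C\mu^{P/2}$, with $P=2+\delta/2$. Kolmogorov's criterion on a grid of mesh $n^{-1/4}$ gives tightness. ∎

The last preliminary result concerns the original process only.

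**Lemma A.7.** *In the setting of Theorem 2, with $a\le2$,*
$$P(\tau_{tj}^u>x)\sim Cx^{-a}(\log x)^{j-1}.$$
*Conditionally on $\tau_{tj}^u>x$, as $x\to\infty$, $X_s/x$ is tight for each fixed $s$. It tends to zero in probability if $s>t-m-j$.*

*Proof.* Consider first $R_t^j=X_{t-m-j}/h_t$, the score of $\alpha_{m+j}$. Take $t=m+j$, and condition on the past up to time zero. Write $(X_0,\dots,X_{1-m})=x(z_0,\dots,z_{1-m})$. The conditional probability of $R_t^j>x$ is
$$\int\prod_{s=1}^{t-1}f\big(y_s/h_s^{1/2}\big)h_s^{-1/2}\ \mathbb I\Big(\sum_{k=1}^m\alpha_{0k}y_{t-k}^2<z_0-\omega_0\Big)\,dy .\tag{A.8}$$
The indicator confines $y_j,\dots,y_{t-1}$ to an ellipsoid of volume $C(z_0-\omega_0)_+^{m/2}$. By (A.1), we may restrict to $|y_i|\le x^K$ for $i<j$, at an unconditional cost $o(x^{-a})$.

We have $h_s\ge\alpha_{0s}xz_0$ for $s\le m$, and $h_{m+i}\ge\omega_0+\alpha_{0m}y_i^2$ for $1\le i<j$. So the restricted integral is at most
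$$Cx^{-m/2}(\log x)^{j-1}\,\mathbb I(z_0>\omega_0).\tag{A.9}$$

Let $z$ converge as $x\to\infty$. Substitute $|y_i|=x^{v_i/2}$ for $i<j$, and divide by $x^{-m/2}(\log x)^{j-1}$. Up to a constant, the integrand becomes
$$\prod_{s<t}f\big(y_s/h_s^{1/2}\big)\ \prod_{s\le m}(h_s/x)^{-1/2}\ \prod_{i<j}|y_i|/h_{m+i}^{1/2}.$$
It is dominated by $C\prod_i\min(1,e^{v_i/2})$, which is integrable on $\{v_i\le2K\}$. Put $v_0=1$, and consider distinct non-zero $v_0,\dots,v_{j-1}$. There are three cases.

- If some $v_i<0$, the last product tends to zero.
- Suppose that all $v_i>0$, and that $v_i>v_{i-1}$ for some $i$. If $i=1$ or $m=1$, then $|y_i|/h_i^{1/2}\to\infty$, so a factor $f$ tends to zero. Otherwise $h_{m+i-1}\ge\alpha_{0,m-1}y_i^2$, and the last product tends to zero.
- If $1>v_1>\dots>v_{j-1}>0$, then every factor $f$ tends to $f(0)$, and $h_{m+i}\sim\alpha_{0m}y_i^2$.

By dominated convergence, the normalized integral tends to
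$$C(z_0-\omega_0)_+^{m/2}\prod_{s=1}^m\Big(\sum_{k=s}^m\alpha_{0k}z_{s-k}\Big)^{-1/2}.$$
This function is bounded and continuous, and is positive exactly when $z_0>\omega_0$. The vector $(X_0,\dots,X_{1-m})$ is an invertible linear image of $W_0$, and $\kappa\le3/2$. It is therefore regularly varying, with tail of order $x^{-\kappa}$. Integrating over $z$, with the bound (A.9), gives the tail of $R_t^j$.

For $s\le0$, tightness of $X_s/x$ follows from (A.9) and (A.1). For $0<s<t$, inserting $\mathbb I(y_s^2>\eta x)$ in (A.8) makes the limit zero. The last $m$ values before $t$ are bounded by $Cz_0$. Hence $X_s$ itself is conditionally tight for $s\ge t$.

Finally, the score of $\beta_j$ is
$$h_{t-j}/h_t=\alpha_{0m}R_t^j+O\Big(1+\sum_{i<j}R_t^i\Big).$$
The remainder has a tail of smaller order, so all the conclusions carry over. ∎

### A.3 Initialization effect and the residuals

The computed criterion starts (1) from fixed values, and so does the bootstrap sample. By Section A.1, the resulting errors in $X_t$, $h_t(\phi)$ and its gradient have fractional moments of order $e^{-ct}$, uniformly in $\phi$. Since $h_t(\phi)$ is bounded away from zero, $Q_n$ changes by $O_p(1)$ on $\Phi$, and by $O_p(|\Delta|)$ near $\phi_0$.

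By Lemma A.4(a), the computed estimators therefore minimize $Q_n$ up to $O_p(n^{-\gamma})$, and under $\mathsf H_{\mathcal J}$ the statistic $LR_n$ changes by $O_p(n^{-\gamma})$. In $\mathcal U_n$, the marks change by $O_p(1)$ in total, and the first $\ell_n$ terms are negligible. The later $Y_t$ change by at most $n^{-K}$ w.h.p., which is covered by the proof of Lemma A.6.

**Lemma A.8.** *Under (A1)–(A4), each bound in (B2)–(B4) holds w.h.p. for $\check F_n$, with non-random constants, for any given $b_0\in(0,1)$. Under $\mathsf H_{\mathcal J}$, (B1) holds w.h.p. for $\phi^\dagger$.*

*Proof.* Lemma A.4 gives $\hat\phi-\phi_0=O_p(n^{-1/2})$, as detailed in the proof of Lemma 1 below. The choice of $c_n$ then gives (B1).

Write the rescaled residuals as $\vartheta_t\varepsilon_t$. By (A.7), for every small $\eta$, w.h.p. $\sum_tr_t(\hat\phi)^2\le n^{4\eta}$ and $\min_tr_t(\hat\phi)\ge-2/3$. The rescaling factor is therefore $1+O_p(n^{-c})$. Allowing for the initial values, w.h.p.:

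- $\vartheta_t\le2$ for $t>\ell_n$, and $\max_{t\le\ell_n}\vartheta_t\le\log n$;
- $\min_t\vartheta_t\ge n^{-C\eta}$, and $\vartheta_t<1/2$ for at most $n^{C\eta}$ indices;
- for small $c$, $|\vartheta_t-1|\le n^{-c}$ for all but $n^{b_0}/2$ indices.

*Condition (B2).* The positive moment is bounded by the law of large numbers. The same holds for the negative moment over indices with $\vartheta_t\ge1/2$. Since $\max_t\xi_t^{-s}=O_p(n^{2s})$, the other indices add $O_p(n^{-1+2s+C\eta})=o_p(1)$.

*Condition (B3).* We first couple $F$ with the empirical law of the true errors. Let $F^+(x)=P(0<\varepsilon\le x)$, with empirical version $F_n^+$. Match equal quantiles of these two functions, counting mass outward from zero. Do the same on the negative half-line, and pair the leftover mass, of order $O_p(n^{-1/2})$, arbitrarily.

Choose $x_0>0$ with $f$ bounded away from zero on $[-3x_0,3x_0]$. By Bernstein's inequality, w.h.p. $F_n^+/F^+=1+O(n^{-b_0/4})$ wherever $F^+\ge n^{-1+b_0}/20$. The function $F^+$ is bi-Lipschitz on $[0,3x_0]$, and the same holds on the negative side. So matched values of which one has modulus below $2x_0$ have ratio $1+O(n^{-b_0/4})$, outside a total mass $n^{-1+b_0}/2$.

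For the other values, use $\sup|F_n^+-F^+|=O_p(n^{-1/2})$. The matched quantiles, capped at $n^{1/4}$, then differ by $O_p(n^{-1/4})$ in $L^1$. The mass beyond the cap is $O_p(1/n)$. So the quantiles differ by more than $n^{-1/8}$ on a mass $O_p(n^{-1/8})$. Replacing each atom $\varepsilon_t$ by $\vartheta_t\varepsilon_t$ now gives (B3), with $\eta_0=x_0^2$.

*Condition (B4).* Fix $(\phi,y)$. While $h_t(\phi)\le n^C$, the conditional probability that $|Y_t/h_t(\phi)^{1/2}-y|\le4n^{-K}$ is at most $n^{-2}$, for large $K$. The probability that this happens $k$ times is at most $n^{-k}$. W.h.p. the residuals are bounded by $n^C$ and are $n^C$-Lipschitz in $\phi$ near $\phi_0$. Take a union bound over a net of polynomial size in $(\phi,y)$, with $k$ a large constant. It shows that w.h.p. every interval of length $2n^{-K}$ has $\check F_n$-mass at most $k/n$. ∎

### A.4 Main proofs

**Proof of Theorem 1.** Lemma A.1 gives the moment and tail bounds, and shows that $E\tau_{ti}^2<\infty$ exactly for light $i$. If $N_i\ge4$, then $i$ is light, because $\kappa>0$. If $N_i\le3$, then $i$ is light exactly when $\kappa>2-N_i/2$. By (A.1), this is equivalent to $E|Y_t|^{4-N_i}<\infty$. ∎

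**Proof of Lemma 1.** The argument applies to any $\hat\phi$ that minimizes $Q_n$ up to $o_p(1)$. Part (a) follows from Lemmas A.3(a) and A.4(b).

Let $\lambda_n$ minimize $-\lambda'Z_n+\lambda'\Sigma\lambda/2$ over $\Lambda$. Use Lemma A.4(c) to compare $(\hat\theta,\hat u)$ with $(\theta_0+n^{-1/2}\lambda_n,\hat u)$. By strong convexity,
$$\hat\lambda:=n^{1/2}(\hat\theta-\theta_0)=\lambda_n+o_p(1).$$
Varying $u$ instead gives
$$\mathcal P_n(\hat u)=\min_{[0,n^{-\gamma}]^D}\mathcal P_n+o_p(1).\tag{A.10}$$

Next,
$$\mathcal U_n(y,\hat\phi)-\mathcal U_n(y,\phi_0)=-n^{-1/2}\sum_t\xi_t\psi(r_t)\mathbb I(Y_{t-1}\le y),$$
$$|\psi(r_t)-x_t|\le Cg_t^2\{x_t^2+\psi(y_t)+\log(1+|w_t|)\}.$$
By the bounds following (A.6), these errors, weighted by $\xi_t$, sum to $o_p(n^{1/2})$ at $\hat\phi$. The average of $\xi_t\tau_t^\theta\mathbb I(Y_{t-1}\le y)$ converges to $J(y)$. The convergence is uniform, since the coordinates are monotone in $y$ and $J$ is continuous. Hence, uniformly in $y$,
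$$\mathcal U_n(y,\hat\phi)=\mathcal U_n(y,\phi_0)-J(y)'\lambda_n+o_p(1).\tag{A.11}$$
Part (b) follows from the martingale central limit theorem, Lemma A.6 and continuity of the projection on $\Lambda$. ∎

**Proof of Theorem 2.** By Lemma A.4, $LR_n=-\min\mathcal P_n+o_p(1)$. In view of (A.10), it suffices to study $\mathcal P_n$ on $\mathcal V_n$. We write $\tau_{tj}$ for $\tau_{tj}^u$. By Lemma A.7, there are levels $\sigma_{nj}=C\{n(\log n)^{j-1}\}^{1/a}$ with $nP(\tau_{tj}>\sigma_{nj})\to1$. Division by $\sigma_n$ or $b_n$ is coordinatewise.

*Step 1: exceedances do not cluster.* Let $E_{tj}=\{\tau_{tj}>\eta\sigma_{nj}\}$. We claim that
$$n\sum_{(t',j')\ne(t,j),\ |t'-t|\le\ell_n}P(E_{tj}\cap E_{t'j'})\to0.\tag{A.12}$$
Up to an event of probability $o(1/n)$, $E_{t'j'}$ requires $X_{t'-m-j'}\ge c\sigma_{nj'}$. Fix $t'-t$. If $j<j'$, then $\sigma_{nj}=o(\sigma_{nj'})$, and the tightness in Lemma A.7 shows that the term is $o(1/n)$. If $j=j'$ and $t<t'$, the last claim of that lemma does the same. The other cases are symmetric.

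For $t'-t>m+D$, note that $\tau_{t'j'}\le C\prod_{s=1}^{m+D}\max(1,1/\xi_{t'-s})$, by using steps of length one. So $P(E_{t'j'}\mid E_{tj})\le n^{-c}$. This proves (A.12).

Apply the Poisson approximation of Arratia et al. (1989, Theorem 1) to the restarted variables in (F2). For $\ell_n$-dependent indicators, its error is bounded by a constant times the sum, over neighbouring pairs, of their joint probabilities and of the products of their probabilities. This tends to zero by (A.12). Also, $\xi_t$ is independent of $\tau_t$.

Hence the points $(\tau_t^u/\sigma_n,\xi_t)$ converge, away from $\tau=0$, to $D$ independent Poisson processes. The $j$-th lies on the $j$-th axis and has the law of $(\Gamma_i^{-1/a},\xi_i)_{i\ge1}$.

*Step 2: convergence on compact sets, for $a<2$.* By Karamata's theorem,
$$\limsup_n\,nE\,|\tau_t^u/\sigma_n|^2\,\mathbb I(|\tau_t^u/\sigma_n|\le\eta)\le C\eta^{2-a}.$$
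Consider the terms of $\mathcal P_n(v/\sigma_n)$ with $|\tau_t^u/\sigma_n|\le\eta$. On a compact set of $v$, the display bounds the mean of their $H$ part. It also bounds the second moments of their martingale part and its derivatives. By Sobolev's inequality, these terms are uniformly negligible as $\eta\to0$. The same holds for the limit. With Step 1,
$$\mathcal P_n(v/\sigma_n)\Rightarrow\sum_j\mathcal M_j(v_j)\quad\text{locally uniformly.}$$

*Step 3: tightness of the minimizer.* For dyadic $B\le n^{1/2}$, let $\mathcal C_B=\{u\ge0:u_j\le1/\sigma_{n/B,j}\text{ for all }j\}$. The number of $t$ with $\tau_{tj}>\sigma_{n/B,j}$ has mean $B(1+o(1))$. Its variance is at most $CB$, by (F2) and (A.12) at sample size $n/B$. So $V\ge cB$ outside $\mathcal C_B$, with probability at least $1-C/B$.

To bound $M$ on $\mathcal C_B$, write
$$M(u)=\sum_{I\ne\emptyset}\int_{[0,u_I]}\partial_IM(v_I,0)\,dv_I,$$
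where $\partial_I$ is the mixed derivative in the coordinates of $I\subset\{1,\dots,D\}$. We have $|\partial_I\psi(v'\tau)|\le C\prod_{j\in I}\psi(v_j\tau_j)/v_j$. Hence
$$\|\partial_IM(v)\|_2\le C\prod_{j\in I}v_j^{-1}\{nE\psi(v_j\tau_{tj})^2\}^{1/(2|I|)}.$$
By Karamata's theorem and Potter's bounds, $nE\psi(v_j\tau_{tj})^2\le CB(v_j\sigma_{n/B,j})^{a/2}$ on $\mathcal C_B$. Integration gives $E\sup_{\mathcal C_B}M^2\le CB$.

Therefore $\mathcal P_n\ge cB$ on $\mathcal C_{2B}\setminus\mathcal C_B$, with probability at least $1-C/B$. W.h.p. the largest box contains $\mathcal V_n$. Summing over dyadic $B$ shows that $(\sigma_{nj}\hat u_j)_j$ is tight. The same bounds apply to the limit, and show that $\mathcal M(v)\to\infty$ almost surely as $v\to\infty$.

*Step 4: the limit.* Given all other variables, $-\min\mathcal M$ is a convex function of $\xi_1$. Each minimizer $v$ gives the subgradient $\psi(v\Gamma_1^{-1/a})$. Since $\xi_1$ has a density, the function is almost surely differentiable at $\xi_1$, so the minimizer is unique.

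The function is strictly increasing where it is positive, so there is no atom in $(0,\infty)$. With positive probability there are arbitrarily many points with $\Gamma_i\in[1,2]$, all with marks above $1+\eta$. For small fixed $v$ they make $\mathcal M(v)$ negative, so the minimizer is positive with positive probability. The argmin theorem now gives (a), with $b_{nj}=\sigma_{nj}$.

*Step 5: the case $a=2$.* Let $b_{nj}^2=nE\tau_{tj}^2\mathbb I(\tau_{tj}\le\sigma_{nj})$. Then $b_{nj}^2\sim Cn(\log n)^j$, which is of order $\sigma_{nj}^2\log n$.

W.h.p., truncating $\tau_{tj}$ at $\sigma_{nj}(\log n)^{1/8}$ has no effect. The truncated sum of squares has mean $b_{nj}^2(1+o(1))$. By (F2), its variance is $O(\ell_n\sigma_{nj}^4\log^{1/4}n)=o(b_{nj}^4)$. For $j<j'$ and any $C_0$,
$$\sum_t\tau_{tj}\tau_{tj'}\le C_0\sum_t\tau_{tj}^2+\Big\{\sum_t\tau_{tj}^2\,\mathbb I(\tau_{tj'}>C_0\tau_{tj})\Big\}^{1/2}\Big\{\sum_t\tau_{tj'}^2\Big\}^{1/2}.$$
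The first term is $o_p(b_{nj}b_{nj'})$. By the tightness in Lemma A.7, the second is an arbitrarily small multiple of $b_{nj}b_{nj'}$ when $C_0$ is large. Hence $\sum_t(\tau_t^u/b_n)(\tau_t^u/b_n)'\to I$ and $\max_t|\tau_t^u/b_n|\to0$, in probability. By the martingale central limit theorem,
$$Z_n^u:=\sum_t(\xi_t-1)\tau_t^u/b_n\xrightarrow{d}N\big(0,(E\varepsilon_t^4-1)I\big).$$

Since $\max_t\tau_{tj}=O_p(\sigma_{nj})$, we have $\log n=O_p(V(u))$ uniformly over $u_j\ge\eta/\sigma_{nj}$. So $\sigma_{nj}u_j=o_p(1)$ and $\max_ty_t=o_p(1)$, uniformly on $\mathcal V_n$. With $v_j=b_{nj}u_j$, a Taylor expansion gives
$$\mathcal P_n(u)=-v'Z_n^u+\{\tfrac12+o_p(1)\}v'v .$$
Part (b) follows after rescaling $b_{nj}$ by a constant. ∎

**Proof of Theorem 3.** By Lemma A.8, every subsequence has a further subsequence along which $(\phi^\dagger,\check F_n)$ is almost surely admissible. So it suffices to prove the claims along a non-random admissible sequence, using the coupling.

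(a) In both samples, the restricted and unrestricted minimizers lie in $R_n(\eta)$ w.h.p. The restriction is $\Delta_{\mathcal J}=0$ in both. Lemma A.5 and Section A.3 give
$$LR_n^*-LR_n=O_p(n^{-c}).\tag{A.13}$$
The two distribution functions in (a) differ by at most $E\min(1,|LR_n^*-LR_n|\log n)$, which tends to zero. Since $LR_n+U/\log n$ has a continuous distribution function, $p_n^*$ is asymptotically uniform.

(b) The first claim follows from (A.13). By Lemma A.5, $\phi_0+(\hat\phi^*-\phi_n)$ minimizes the original $Q_n$ up to $o_p(1)$. The proofs of Lemma 1 and Theorem 2 apply to any such point, which gives the second claim.

(c) The martingale $Z_n^*-Z_n$ tends to zero in $L^2$, by Lemmas A.1 and A.2. Hence $\lambda_n^*-\lambda_n=o_p(1)$. Expansion (A.11) holds in both samples. With Lemma A.6, it gives
$$\sup_y|\mathcal U_n^*(y,\hat\phi^*)-\mathcal U_n(y,\hat\phi)|=o_p(1).$$
Both $G_n$ and $G_n^*$ converge uniformly to the continuous distribution function of $Y_0$. Lemma 1 and the continuous mapping theorem complete the proof. ∎

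**Proof of Theorem 4.** The set $\Phi_{\mathcal J}$ is at a positive distance from $\phi_0$. By Lemma A.4(a), $LR_n\ge cn$ w.h.p. By Lemmas 1 and A.8, $(\phi^\dagger,\check F_n)$ is w.h.p. admissible for the point obtained from $\phi_0$ by setting the coordinates in $\mathcal J$ to zero. Lemma A.4(b), applied at that point, gives $P^*(LR_n^*>\log n)\to0$ in probability. ∎
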